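# A 3/7-Approximation Algorithm for Adaptive Target Profit Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive target profit maximization (TPM), an advertiser selects seeds from a target set $T$ of nonnegative expected profit, and watches each cascade before making the next choice. The profit is the number of activated users minus the cost of the seeds. Huang et al. (ICDE 2020) introduced the problem and stated a ratio of $1/3$ for their adaptive double greedy algorithm, ADG. We give a randomized algorithm, ARP, with ratio $3/7$ against the optimal adaptive policy. It works on every graph under the independent cascade model and needs no further assumption. When spreads must be estimated, the same ratio holds up to an arbitrarily small additive error. We also show that the worst-case ratio of ADG is in fact exactly $1/4$, and that every constant ratio above $1/2$ is Unique-Games-hard.

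## I. Introduction

A viral marketing campaign pays a few users of a social network in the hope that they will influence many others. Its profit is the resulting spread minus the payments. An advertiser who approaches users one at a time can avoid paying someone whose audience has already been reached.

Huang, Tang, Xiao, Sun and Lim [1] formalized this as *adaptive TPM*. Seeds must come from a set $T$ of $k$ targets, and the expected profit $\rho(T)$ of selecting all of them is nonnegative. Other seed sets may lose money. The main theorem of [1] states that, given an oracle for expected spreads, ADG earns a third of the optimal adaptive profit $\mathrm{OPT}$. We know of no better ratio stated for this problem.

The difficulty is that the optimal seed set depends on the random cascades. An optimal policy can first check whether a rare, large cascade occurs, and skip an expensive target if it does. An algorithm that has already paid for that target loses this option, and the usual analysis of double greedy does not account for the loss. Our results rest on bounding it.

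- **A better ratio in the oracle model.** ARP earns at least $\frac37\mathrm{OPT}+\frac27\rho(T)$ in expectation (Theorem 2). The proof uses a correlation inequality for cascades: deleting nodes cannot increase the expected amount by which one seed's effect on another exceeds a given threshold.
- **A better ratio in the noise model.** With sampled spreads, we obtain $\frac37\mathrm{OPT}-2k\eta$ for any $\eta\in(0,1]$ (Theorem 3). The bound stated in [1] is $\frac13\mathrm{OPT}-\frac{2k+2}{3}$.
- **Limits on ADG and on all efficient algorithms.** An instance with three targets refutes the $1/3$ guarantee of ADG, whose exact ratio is $1/4$ (Theorem 1). A reduction from Maximum Acyclic Subgraph shows that beating $1/2$ is hard (Theorem 4).

## II. Preliminaries

We write $a^+=\max\{a,0\}$, and identify a node with its singleton set. Table I collects the main notation.

**Table I. Notation**

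| Symbol | Meaning |
|---|---|
| $n,m,k$ | numbers of nodes, edges and targets |
| $(H,U)$ | residual graph and set of undecided targets |
| $A(X;B)$ | nodes reached from $X$ by live paths that avoid $B$ |
| $M_v(B)$ | expected spread of $v$ when $B$ is deleted |
| $f_v,\ w_v$ | front profit and overlap of target $v$ |
| $R_z,\ r_z$ | undecided targets that reach $z$, and their number |
| $g_v,\ \ell_v$ | gain and loss of $v$ under an optimal policy |

### A. Cascades and Realizations

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. In the independent cascade model [2], each edge $e$ is *live* independently with probability $p(e)$. The set of live edges is the *realization*.

For node sets $X$ and $B$, let $A(X;B)$ be the set of nodes reachable from $X\setminus B$ by live paths that avoid $B$. Write $A(X)=A(X;\emptyset)$. Selecting $X$ as seeds activates $A(X)$. Define
$$M_v(B)=\mathbb E|A(v;B)|,$$
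which is nonincreasing in $B$.

### B. Adaptive Target Profit Maximization

Each target $v\in T\subseteq V$ has a cost $c(v)\ge0$. A seed set $S\subseteq T$ has profit $|A(S)|-c(S)$, with expectation $\rho(S)$.

**Definition 1 (Adaptive TPM).** A *policy* selects distinct targets one at a time and may stop at any point. After each selection it observes the active nodes and the states of all edges whose tails are active. Given $\rho(T)\ge0$, the problem asks for a policy of maximum expected profit. This maximum is denoted by $\mathrm{OPT}$.

This is the full-adoption feedback of [3]. Our algorithms look only at which nodes are active.

We use one standard fact throughout. Let $B$ be the active set at a stopping time of a policy. No live edge leaves $B$. Given the history, the edges with tails outside $B$ are independent and have their original probabilities. Hence
$$A(X;B)=A(X)\setminus B,\qquad M_v(B)=\mathbb E\big[\,|A(v)\setminus B|\ \big|\ \text{history}\big].\tag{1}$$

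**Definition 2 (State).** A *state* is a pair $(H,U)$, where $H$ is the subgraph induced by the inactive nodes and $U\subseteq T$ is the set of undecided targets. *Selecting* $u$ leads to $(H-A(u),U\setminus u)$. *Discarding* $u$ leads to $(H,U\setminus u)$. The optimal expected future profit is $\mathrm{OPT}(H,U)$.

Within a state, all notation refers to $H$ and $U$. A target that is already active reaches nothing in $H$. We do not assume that $\rho(U)\ge0$. For $v\in U$, the *front profit* and the *overlap* are
$$f_v=M_v(\emptyset)-c(v),\qquad w_v=\mathbb E|A(v)\cap A(U\setminus v)|.$$
For a node $z$ of $H$, let $R_z=\{v\in U:z\in A(v)\}$ and $r_z=|R_z|$. The *redundancy* of the state is
$$Q=\sum_z\mathbb E(r_z-1)^+ .$$

## III. Algorithms for Adaptive TPM

We first bound how much one decision can reduce the optimum, and use this to determine the ratio of ADG. We then present ARP in the *oracle model*, where exact expected spreads in residual graphs are available. Finally we treat the *noise model*, where they must be sampled. All lemmas are proved in the Appendix.

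### A. Adaptive Double Greedy Revisited

Fix a state and an optimal policy $\pi^{\mathrm{opt}}$ for it. Let $S^*$ be its random seed set, and let $x_v$ be the indicator of $v\in S^*$. Let $B_v$ be the active set just before it selects $v$, or its final active set if it never selects $v$.

**Definition 3 (Gain and Loss).** For $v\in U$, define
$$g_v=\mathbb E\big[x_v\,(M_v(B_v)-c(v))\big],\qquad \ell_v=M_v(\emptyset)-\mathbb E M_v(B_v).$$

Thus $g_v$ is what the optimal policy earns from $v$. The loss $\ell_v$ is the part of the spread of $v$ that the policy first reaches through other seeds.

**Lemma 1.** *In every state, $g_v\le f_v^+$ and $\ell_v\le w_v$ for all $v\in U$. Moreover,*
$$\sum_{v\in U}g_v=\mathrm{OPT}(H,U),\qquad \sum_{v\in U}\ell_v\le Q.$$

**Lemma 2.** *For every $u\in U$ and every fixed $Z\subseteq U$:*

*(a)* $\mathrm{OPT}(H,U\setminus u)\ge \mathrm{OPT}(H,U)-g_u$.

*(b)* $\mathbb E\,\mathrm{OPT}(H-A(Z),U\setminus Z)\ge\mathbb E\big[|A(S^*)\setminus A(Z)|-c(S^*\setminus Z)\big]$.

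*(c)* $\mathbb E\,\mathrm{OPT}(H-A(u),U\setminus u)\ge\mathrm{OPT}(H,U)-g_u-\ell_u$.

A *potential* is a function of the state that vanishes when $U=\emptyset$. The *drift* of a step is its expected profit plus the expected change in the potential, given the current state. If an algorithm decides every target, its expected profit equals the initial potential plus the expected sum of the drifts.

ADG examines the targets in a given order and discards those already active. Otherwise it selects $u$ exactly when $f_u\ge b_u$, where $b_u=w_u-f_u$ is the *rear profit* of [1].

**Theorem 1.** *The worst-case approximation ratio of ADG is exactly $1/4$.*

*Proof.* Use the potential $\frac14\big(\mathrm{OPT}(H,U)+\rho(U)\big)$.

If $u$ is selected, then $0\le w_u\le2f_u$. In expectation, the step earns $f_u$ and reduces $\rho(U)$ by $f_u$. By Lemmas 1 and 2(c), it reduces the optimum by at most $f_u+w_u\le3f_u$.

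If $u$ is discarded, then $b_u\ge f_u^+$. The step raises $\rho(U)$ by $b_u$ and reduces the optimum by at most $f_u^+$. Both drifts are nonnegative, so ADG earns at least $\mathrm{OPT}/4$.

For the upper bound, define an *$N$-block* to be a head node with edges of probability one to $N-1$ leaves. Take an $N$-block with head $h$, where $N\ge3$. Add two nodes $y_1,y_2$ and three targets:

| Target | Outgoing edges | Cost |
|---|---|---|
| $u_1$ | to $h$ with probability $1$ | $N-1/N$ |
| $u_2$ | to $h$ with probability $2/N$; to $y_1,y_2$ with probability $1$ | $2+1/N$ |
| $u_3$ | to $y_1,y_2$ with probability $1$ | $3-1/N$ |

Then $\rho(T)=1/N>0$. In the order $u_1,u_2,u_3$, ADG sees the pairs
$$(f,b)=\big(1+\tfrac1N,\,1-\tfrac1N\big),\quad\big(1-\tfrac1N,\,1+\tfrac1N\big),\quad\big(\tfrac1N,\,-\tfrac1N\big).$$
It selects $u_1$ and $u_3$, and earns $1+2/N$.

Another policy selects $u_2$, and then selects $u_1$ only if $h$ is still inactive. It earns
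$$3-\tfrac1N+\big(1-\tfrac2N\big)\big(1+\tfrac1N\big)\ge4-\tfrac4N .$$
So the ratio is below $1/3$ at $N=20$, and at most $1/4+o(1)$ as $N\to\infty$. ∎

**Remark.** The proof of [1, Lemma 3] groups realizations by residual graph and treats the optimal seed set as fixed within each group. That set also depends on edges that ADG has not observed. In the example it depends on the edge $(u_2,h)$.

### B. Adaptive Random Pruning under the Oracle Model

#### 1) Description of ARP

*Adaptive random pruning* (ARP) starts by selecting each target with probability $1/7$. From then on, it discards any target whose front profit is at most a third of its overlap. When no such target remains, it decides a random target by a biased coin.

> **Algorithm 1: ARP**
>
> **Input:** graph $G$, target set $T$, costs $c$.
>
> 1. *Sampling step.* Put each target in $Z$ independently with probability $1/7$. Select all of $Z$, and set $(H,U)\leftarrow(G-A(Z),T\setminus Z)$.
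> 2. While $U\neq\emptyset$, compute $f_v$ and $w_v$ for all $v\in U$ and take one of the following steps.
>    - *Pruning step.* If some $v\in U$ has $f_v\le w_v/3$, discard one such $v$.
>    - *Random step.* Otherwise, choose $u\in U$ uniformly. Select it with probability $2/3$ and discard it with probability $1/3$.

Since $w_v=\mathbb E|A(v)|+\mathbb E|A(U\setminus v)|-\mathbb E|A(U)|$, ARP makes $O(k^2)$ oracle calls.

#### 2) Approximation Guarantee

The bound $\ell_v\le w_v$ used for ADG is too weak for our purpose. To refine it, we measure the effect of a single seed on $v$.

**Definition 4 (Drop and Overshoot).** For distinct $u,v\in U$ and a fixed node set $B$, the *drop* is the random variable
$$J_{uv}(B)=M_v(B)-M_v\big(B\cup A(u;B)\big).$$
Write $J_{uv}=J_{uv}(\emptyset)$. If $f_v>0$, the *overshoot* of $v$ is
$$\omega_v=\sum_{u\in U\setminus v}\mathbb E(J_{uv}-f_v)^+ .$$

Selecting $u$ changes the front profit of $v$ to $f_v-J_{uv}$. So $\omega_v$ measures the losses that can be avoided by discarding $v$ after one more cascade.

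In a given realization, $J_{uv}(B)$ can exceed $J_{uv}$, because deleting $B$ may remove alternative paths from $v$. Its expected excess over a threshold, however, cannot grow.

**Lemma 3.** *For all distinct $u,v\in U$, every fixed $B$, and every $y\ge0$,*
$$\mathbb E\big(J_{uv}(B)-y\big)^+\le\mathbb E(J_{uv}-y)^+ .$$

Lemma 3 lets us bound overshoots anywhere in the run of $\pi^{\mathrm{opt}}$ by overshoots in the current state. This gives the main inequality.

**Lemma 4.** *If $f_v>0$, then*
$$\ell_v\le\Big(1+\frac{w_v}{f_v}\Big)(f_v-g_v)+\omega_v .$$

A large loss therefore has only two sources. Either the optimal policy forgoes part of the front profit of $v$, or there is overshoot, from which ARP also benefits. Pruning keeps the factor $1+w_v/f_v$ below $4$ at every random step.

We use the potential
$$\Psi(H,U)=\frac12\,\mathrm{OPT}(H,U)+\frac16\sum_{v\in U}f_v^+-\frac29\,Q.\tag{2}$$

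**Lemma 5.** *The sampling step satisfies*
$$\mathbb E\big[|A(Z)|-c(Z)+\Psi(G-A(Z),T\setminus Z)\big]\ge\tfrac37\mathrm{OPT}+\tfrac27\rho(T).$$

**Lemma 6.** *The following hold for $\Psi$ in every state with $U\ne\emptyset$.*

*(a) Discarding $v$ has drift at least $-\frac23(f_v-w_v/3)^+$.*

*(b) If $f_v>w_v/3$ for all $v\in U$, the random step has nonnegative drift.*

**Theorem 2.** *The expected profit of ARP is at least*
$$\frac37\,\mathrm{OPT}+\frac27\,\rho(T).$$
*In particular, ARP is a $3/7$-approximation for adaptive TPM.*

*Proof.* By Lemma 6, every iteration of the loop has nonnegative drift. The loop ends after at most $k$ iterations, with $\Psi=0$. Its expected profit is thus at least the expected value of $\Psi$ after the sampling step. Adding the profit of that step and applying Lemma 5 gives the bound. ∎

### C. Adaptive Random Pruning under the Noise Model

#### 1) Description of AddARP

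ARP uses the oracle only to test the sign of $f_v-w_v/3$. The algorithm AddARP estimates this quantity to an additive error $\eta\in(0,1]$ by reverse influence sampling [14].

Let $n_H$ be the number of nodes of $H$. If $n_H=0$, all remaining targets are discarded. Otherwise, a sample consists of a uniform node $z$ of $H$ and the set $R_z$ in a fresh simulated realization. For each $v\in U$, the variable
$$n_H\,\mathbf 1\{v\in R_z\}\Big(1-\tfrac13\mathbf 1\{r_z\ge2\}\Big)-c(v)\tag{3}$$
has mean $f_v-w_v/3$. In each iteration, AddARP averages (3) over
$$\theta=\Big\lceil\frac{n_H^2}{2\eta^2}\ln\frac{6nk^2}{\eta}\Big\rceil$$
new samples. If some average is at most $\eta$, it discards one such target. Otherwise it takes a random step. The initial sampling step is unchanged.

#### 2) Theoretical Analysis of AddARP

Let $I_{\max}$ be the largest expected spread of a single node of $G$.

**Theorem 3.** *AddARP has expected profit at least $\frac37\mathrm{OPT}+\frac27\rho(T)-2k\eta$. Its expected running time is $O\big(kn(n+mI_{\max})\,\eta^{-2}\log(2n/\eta)\big)$.*

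*Proof.* Hoeffding's inequality [15] concerns the average of $\theta$ independent variables in an interval of length $L$. This average deviates from its mean by more than $\eta$ with probability at most $2e^{-2\theta\eta^2/L^2}$. Take $L=n_H$ and apply a union bound over $U$. All estimates in an iteration are then within $\eta$ of their means, except with probability at most $\eta/(3nk)$.

Suppose the estimates are accurate. A pruned target has $f_v-w_v/3\le2\eta$, and a random step occurs only if $f_v>w_v/3$ for all $v$. By Lemma 6, the drift is at least $-4\eta/3$.

Whatever the estimates, a target selected in the loop has a positive estimate and hence costs less than $n$. Also, $\Psi$ always lies in $[-2nk/9,\ n/2+nk/6]$. So the drift is always at least $-2nk$.

Averaging over the samples, each iteration has drift at least $-4\eta/3-2\eta/3=-2\eta$. There are at most $k$ iterations, and Lemma 5 gives the profit bound.

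For the running time we argue as in [16]. A reverse search from $z$ examines an edge only if its head reaches $z$. For a uniform $z$, this has probability at most $I_{\max}/n_H$. One sample thus takes expected time $O(1+mI_{\max}/n_H)$. Multiplying by $\theta$ and summing over the iterations proves the claim. ∎

With $\eta=1/3$, the profit is at least $\frac37\mathrm{OPT}-\frac{2k}3$. Each iteration then uses $O(n^2\log n)$ samples, the same worst-case order as the additive-error algorithm of [1].

## IV. Hardness of Approximation

The order of the seeds matters in adaptive TPM, and a good order is hard to find. In *Maximum Acyclic Subgraph*, one orders the vertices of a loopless digraph to maximize the number of forward arcs. Under the Unique Games Conjecture, approximating this problem within any constant above $1/2$ is NP-hard [17]. We allow parallel arcs, so that weights can be removed by rounding.

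**Theorem 4.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every constant $\varepsilon\in(0,1/2]$, no randomized polynomial-time policy has ratio $1/2+\varepsilon$ for adaptive TPM, even in the oracle model.*

*Proof.* Take a digraph with $\mu\ge1$ arcs and optimum $t\ge\mu/2$, and let $N=\lceil6\mu/\varepsilon\rceil$. Its vertices become the targets, with $c(i)=1+N\cdot\mathrm{indeg}(i)$.

For each arc $(i,j)$, create an $N$-block. Join $j$ to its head with probability $1$, and join $i$ to its head with probability $1/N$. Call the arc *lucky* if the latter edge is live. Expected spreads in this graph and its residual graphs can be computed exactly in polynomial time.

The profit of $S$ is $N$ times the number of lucky arcs $(i,j)$ with $i\in S$ and $j\notin S$. In particular, profits are nonnegative and $\rho(T)=0$.

Consider the policy that follows an optimal vertex order and stops as soon as its profit is positive. It earns $N$ whenever exactly one arc is lucky and that arc is forward. Hence
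$$\mathrm{OPT}\ge t(1-1/N)^{\mu-1}\ge t(1-\mu/N).$$

Conversely, take a policy with expected profit $\Lambda$. Simulate it with no lucky arcs. Order the vertices as it selects them, with the unselected vertices last.

Fix its random bits. The run in which only $(i,j)$ is lucky agrees with the simulated run until $i$ is selected. If that run ends with $i\in S$ and $j\notin S$, then $(i,j)$ is forward in our order. Given that one arc is lucky, some other arc is lucky with probability at most $\mu/N$. Therefore
$$\Lambda=\sum_{(i,j)}\Pr\big[i\in S,\ j\notin S\mid(i,j)\text{ lucky}\big]\le\mathbb E[\text{number of forward arcs}]+\frac{\mu^2}N.$$

If $\Lambda\ge(1/2+\varepsilon)\mathrm{OPT}$, the expected number of forward arcs is at least $(1/2+\varepsilon-3\mu/N)t\ge(1/2+\varepsilon/2)t$. This number never exceeds $t$. So the best of $O(1/\varepsilon)$ independent runs has at least $(1/2+\varepsilon/4)t$ forward arcs with probability at least $2/3$. By [17], this contradicts the assumptions. ∎

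A proof of the Unique Games Conjecture has been announced in [18]. Granting it, only the second assumption is needed.

## V. Related Work

**Submodular maximization.** Feige, Mirrokni and Vondrák [5] showed that a uniformly random subset gives ratio $1/4$ for nonnegative submodular functions. Our sampling step follows their use of random subsets. Buchbinder et al. [4] introduced double greedy, whose deterministic and randomized forms have ratios $1/3$ and $1/2$. The idea of charging each decrease in the remaining optimum to the algorithm's progress is theirs.

Golovin and Krause [3] developed adaptive submodularity, and Lemma 2(b) is a form of their policy concatenation. Gotovos et al. [7] and Tang [8] obtained ratio $1/e$ for nonmonotone adaptive submodular objectives. Those results assume a nonnegative objective, which $\rho(T)\ge0$ does not provide.

**Profit maximization.** Tang, Tang and Yuan [6] combined double greedy with pruning by marginal profits in the nonadaptive setting. The closest work to ours is [1], from which we take the problem and its two computational models. Tang and Yuan [9] gave adaptive policies that earn $1-1/e$ times the revenue of an optimal policy minus its full cost. That bound can be negative even when the optimal profit is positive. Chen, Guo and Wu [10] treat costs as a budget, so their objective is monotone.

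**Probabilistic tools.** Lemma 3 conditions on an explored cluster, a standard method for correlation inequalities in percolation (see [12]). De Azevedo and Hennebelle [13] recently applied other percolation inequalities to adaptivity gaps in influence maximization. In Lemma 4, the device of averaging an overshoot over all lower thresholds comes from Lorden's bound for random walks [11].

## VI. Conclusion

Adaptive TPM admits a $3/7$-approximation on arbitrary graphs under the sole assumption $\rho(T)\ge0$. This improves on both the ratio $1/3$ stated for ADG and its actual ratio $1/4$. In exchange, ARP is randomized and makes $O(k^2)$ oracle calls rather than $O(k)$. We have not evaluated it experimentally. The best possible ratio lies between $3/7$ and $1/2$ under the assumptions of Theorem 4, and we leave its exact value open.

## Appendix: Proofs of Lemmas

### Proof of Lemma 1

Since $M_v(B_v)\le M_v(\emptyset)$, we have $g_v\le f_v^+$. By (1),
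$$g_v=\mathbb E\big[x_v(|A(v)\setminus B_v|-c(v))\big],\qquad\ell_v=\mathbb E|A(v)\cap B_v|.\tag{4}$$
The sets $A(v)\setminus B_v$ for $v\in S^*$ partition $A(S^*)$, so the gains sum to the optimum. Since $B_v\subseteq A(U\setminus v)$, we have $\ell_v\le w_v$.

Finally, fix a node $z$ and count the targets $v\in R_z$ with $z\in B_v$. There are none if $z$ is never activated. Otherwise, the seed that activates $z$ lies in $R_z$ and is not counted. The count is thus at most $(r_z-1)^+$. Sum over $z$ and apply (4). ∎

### Proof of Lemma 2

(a) Simulate $\pi^{\mathrm{opt}}$ and copy its selections, except that $u$ is never selected. If the simulation asks for $u$, generate a cascade $Y$ from $u$ in $H-B_u$ using a private independent realization, and report it as feedback. If it never asks for $u$, set $Y=\emptyset$.

When the simulation asks for $v\ne u$, let $B$ be the simulated active set. Select $v$, and report $A(v;B)$ and its outgoing edge states from the true realization. These data are available, because all of $A(v;B)$ is truly active once $v$ is selected.

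The simulation reads each edge state at most once, from one of two independent realizations. It therefore has the law of a true run of $\pi^{\mathrm{opt}}$. Every simulated active node outside $Y$ is truly active, and $c(u)$ is not paid. So the true profit is at least the simulated profit minus $x_u(|Y|-c(u))$. The last term has expectation $g_u$.

(b) After selecting $Z$, run $\pi^{\mathrm{opt}}$ from its beginning on the true realization. Carry out only its selections outside $Z$, and use the recorded feedback for edges with tails in $A(Z)$. Given that record, this is a policy for the new state. Its profit is $|A(S^*)\setminus A(Z)|-c(S^*\setminus Z)$.

(c) Take $Z=\{u\}$ in (b). The resulting profit equals that of $\pi^{\mathrm{opt}}$ minus
$$|A(S^*)\cap A(u)|-x_uc(u)=|A(u)\cap B_u|+x_u\big(|A(u)\setminus B_u|-c(u)\big).$$
This identity holds because $A(u)\subseteq A(S^*)$ if $x_u=1$, and $A(S^*)=B_u$ if $x_u=0$. By (4), its expectation is $\ell_u+g_u$. ∎

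### Proof of Lemma 3

Write $M=M_v$ and $X=A(u)$. Since $A(u;B)\subseteq X$,
$$J_{uv}(B)\le\hat J:=M(B)-M(B\cup X).$$
For a node set $Y$, define
$$K(Y)=\mathbf 1\{M(B)-M(B\cup Y)>y\},\qquad L(Y)=M(Y)-M(Y\cup B).$$
The function $K$ is nondecreasing, and $J_{uv}-\hat J=L(\emptyset)-L(X)$. We claim that
$$\mathbb E[K(X)L(X)]\le\mathbb E[K(X)]\,L(\emptyset).\tag{5}$$
The lemma follows from (5), since then
$$\mathbb E(\hat J-y)^+=\mathbb E[K(X)(\hat J-y)]\le\mathbb E[K(X)(J_{uv}-y)]\le\mathbb E(J_{uv}-y)^+.$$

To prove (5), let $\mathcal E_z$ be the event $z\in A(v)\setminus A(v;B)$. Then $L(\emptyset)=\sum_z\Pr[\mathcal E_z]$.

Given $X$, the edges with tails outside $X$ have their original law. No live edge leaves $X$, so $A(v;X)=A(v)\setminus X$ and $A(v;X\cup B)=A(v;B)\setminus X$. Hence
$$\mathbb E[K(X)L(X)]=\sum_z\mathbb E\big[K(X)\,\mathbf 1\{\mathcal E_z,\ z\notin X\}\big].\tag{6}$$

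Fix $z$. By a reverse search, reveal the set $C$ of all nodes with a live path to $z$, together with the states of all edges whose heads lie in $C$. This information determines $\mathcal E_z$. It also determines whether $z\notin X$, which is equivalent to $u\notin C$. The unrevealed edges keep their original independent law.

Suppose $u\notin C$. No live edge enters $C$ from outside, so $X=A(u;C)$, which depends only on unrevealed edges. For every fixed $C$, monotonicity of $K$ gives $\mathbb E K(A(u;C))\le\mathbb E K(A(u))$. So the conditional expectation of $K(X)$ is at most $\mathbb E K(X)$.

The term for $z$ in (6) is therefore at most $\mathbb E[K(X)]\Pr[\mathcal E_z]$. Summing over $z$ proves (5). ∎

### Proof of Lemma 4

Write $f=f_v$ and $w=w_v$. Run $\pi^{\mathrm{opt}}$ until it stops or is about to select $v$. Let $\emptyset=B^0\subseteq B^1\subseteq\dots\subseteq B^\tau=B_v$ be its active sets. Define
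$$D_i=M_v(\emptyset)-M_v(B^i),\qquad D=D_\tau.$$
The sequence $D_i$ starts at $0$ and is nondecreasing, and $\mathbb E D=\ell_v$. Since $g_v=\mathbb E[x_v(f-D)]\le\mathbb E(f-D)^+$, we have
$$\mathbb E\min\{D,f\}\le f-g_v.\tag{7}$$
It remains to bound $\mathbb E(D-f)^+$.

*Large drops.* Let $O=\sum_{i=1}^{\tau}(D_i-D_{i-1}-f)^+$. Condition on the history before the $i$-th selection and on the chosen seed $u\ne v$. Then $D_i-D_{i-1}$ has the law of $J_{uv}(B^{i-1})$. Each target is selected at most once, so Lemma 3 gives
$$\mathbb E O\le\omega_v.\tag{8}$$

*The drop after a threshold is crossed.* For $0\le t<D$, let $i(t)$ be the first index with $D_{i(t)}>t$. If $D\le t$, set $i(t)=\infty$. For fixed $t$, this is a stopping time.

Condition on a history in which it has just occurred, and put $B=B^{i(t)}$. By (1), the conditional mean of $D-D_{i(t)}$ equals that of $|(A(v)\cap B_v)\setminus B|$. This set lies in $A(v;B)\cap A(U\setminus v;B)$, which depends only on unobserved edges. For fixed $B$, the latter set has expected size at most $w$. Hence
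$$\mathbb E\big[(D-D_{i(t)})\,\mathbf 1\{D>t\}\big]\le w\Pr[D>t].$$
Define $Y=\int_0^{\min\{D,f\}}(D-D_{i(t)})\,dt\ge0$. Integrating over $t\in[0,f)$ gives
$$\mathbb E Y\le w\,\mathbb E\min\{D,f\}.\tag{9}$$

*A bound for each run.* We claim that
$$(D-f)^+\le Y/f+O.\tag{10}$$
This is clear if $D\le f$. Otherwise, let $j=i(f)$, $d=D_{j-1}\in[0,f]$, and $J=D_j-d$. We have $D_{i(t)}\le d$ for $t<d$, and $D_{i(t)}=d+J$ for $d\le t<f$. Using $J\le f+O$,
$$\int_0^fD_{i(t)}\,dt\le fd+(f-d)J\le f^2+fO.$$
So $Y\ge f(D-f-O)$, which is (10).

Combining (7)–(10),
$$\ell_v=\mathbb E\min\{D,f\}+\mathbb E(D-f)^+\le\Big(1+\frac wf\Big)(f-g_v)+\omega_v.\qquad∎$$

### Proof of Lemma 5

In any state,
$$\sum_{v\in U}f_v^+\ge\sum_{v\in U}f_v=\sum_z\mathbb E r_z-c(U).$$
For $r\ge1$, we have $\frac r6-\frac29(r-1)=\frac{4-r}{18}$. Therefore
$$\Psi(H,U)\ge\frac12\mathrm{OPT}(H,U)+\sum_z\mathbb E\Big[\mathbf 1\{r_z\ge1\}\frac{4-r_z}{18}\Big]-\frac{c(U)}6.\tag{11}$$

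From now on, $S^*$, $x_v$ and $R_z$ refer to the initial state $(G,T)$. A node $z$ remains inactive after the sampling step exactly when $R_z\cap Z=\emptyset$. In that case every live path to $z$ avoids $A(Z)$, so $R_z$ is the same in the new state.

By (11) and Lemma 2(b), the left side of the lemma is at least the expectation of
$$|A(Z)|-c(Z)+\frac{|A(S^*)\setminus A(Z)|-c(S^*\setminus Z)}2+\sum_{z\in A(T)\setminus A(Z)}\frac{4-r_z}{18}-\frac{c(T\setminus Z)}6 .$$
Fix the realization and $S^*$, and average over $Z$, which is independent of both. The coefficient of $-c(v)$ is
$$\frac17+\frac67\Big(\frac{x_v}2+\frac16\Big)=\frac27+\frac37x_v.$$

Nodes outside $A(T)$ contribute nothing. For $z\in A(T)$, put $r=r_z\ge1$, $\chi=\mathbf 1\{z\in A(S^*)\}$, and $q=(6/7)^r$. The contribution of $z$ is
$$1-q+q\Big(\frac\chi2+\frac{4-r}{18}\Big)=1-q\,\frac{r+14-9\chi}{18}.$$
Bernoulli's inequality gives $(7/6)^{r-1}\ge(r+5)/6$, so $q\le\frac{36}{7(r+5)}$. If $\chi=1$, the contribution is at least $\frac57$. If $\chi=0$, it is at least $1-\frac{2(r+14)}{7(r+5)}\ge\frac27$. In both cases it is at least $\frac27+\frac37\chi$.

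The average over $Z$ is thus at least
$$\tfrac27\big(|A(T)|-c(T)\big)+\tfrac37\big(|A(S^*)|-c(S^*)\big).$$
Taking expectations completes the proof. ∎

### Proof of Lemma 6

Let $d_u$ and $s_u$ be the drifts of discarding and selecting $u$, respectively.

(a) Discarding $u$ leaves the other front profits unchanged. It reduces $Q$ by $\sum_z\Pr[u\in R_z,\ r_z\ge2]=w_u$. By Lemma 2(a),
$$d_u\ge-\frac12g_u-\frac16f_u^++\frac29w_u.\tag{12}$$
Since $g_u\le f_u^+$ and $w_u\ge0$, this is at least $-\frac23(f_u^+-w_u/3)\ge-\frac23(f_u-w_u/3)^+$.

(b) Here all front profits are positive. By (1), $\mathbb E J_{uv}=\mathbb E|A(u)\cap A(v)|$. In expectation, selecting $u$ earns $f_u$ and changes the three parts of $\Psi$ as follows.

- The optimum falls by at most $g_u+\ell_u$, by Lemma 2(c).
- The sum $\sum_vf_v^+$ falls by $f_u+\sum_{v\ne u}\mathbb E\min\{J_{uv},f_v\}$.
- The redundancy $Q$ falls by $\sum_z\mathbb E[\mathbf 1\{u\in R_z\}(r_z-1)]=\sum_{v\ne u}\mathbb E J_{uv}$, because $R_z$ is unchanged for $z\notin A(u)$.

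Using $\min\{J,f\}=J-(J-f)^+$, we obtain
$$s_u\ge\frac56f_u-\frac{g_u+\ell_u}2+\sum_{v\ne u}\Big(\frac1{18}\mathbb E J_{uv}+\frac16\mathbb E(J_{uv}-f_v)^+\Big).\tag{13}$$

The drift of the random step is $\frac1{3|U|}\sum_u(2s_u+d_u)$. Let $\Gamma=\sum_u(f_u-g_u)$, which is nonnegative by Lemma 1. Counting node by node gives
$$\sum_u\sum_{v\ne u}\mathbb E J_{uv}=\sum_z\mathbb E[r_z(r_z-1)],\qquad\sum_uw_u=\sum_z\mathbb E[r_z\mathbf 1\{r_z\ge2\}].$$
So (12) and (13) yield
$$\sum_u(2s_u+d_u)\ge\frac32\Gamma-\sum_u\ell_u+\frac13\sum_u\omega_u+\frac19\sum_z\mathbb E\big[\mathbf 1\{r_z\ge2\}(r_z^2+r_z)\big].\tag{14}$$

Lemma 1 gives $\sum_u\ell_u\le Q$. Since $w_u<3f_u$, Lemma 4 gives $\sum_u\ell_u\le4\Gamma+\sum_u\omega_u$. Weighting these bounds by $2/3$ and $1/3$,
$$\sum_u\ell_u\le\frac23Q+\frac43\Gamma+\frac13\sum_u\omega_u.$$
Substituting into (14) cancels the overshoots and leaves
$$\sum_u(2s_u+d_u)\ge\frac16\Gamma+\frac19\sum_z\mathbb E\big[\mathbf 1\{r_z\ge2\}(r_z-2)(r_z-3)\big].$$
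The right side is nonnegative because each $r_z$ is an integer. ∎
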